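\documentclass[letterpaper]{article}
\usepackage[left=3cm, right=3cm, top=3cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\as}{\alpha^{\star}}
\newcommand{\ts}{\theta^{\star}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Attainable Convergence Rates for M/M/1 and Light-Tailed M/G/1 Queues with Random Initial Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a stable queue can approach equilibrium in total variation when its initial distribution may be chosen freely. For the M/M/1 queue length, the exponential rate is an explicit function of the tail of the initial distribution, and no nonstationary distribution beats $\as=(\sqrt\mu-\sqrt\lambda)^2$. In particular, the hitting-time rate that Gaudio, Amin, and Jaillet (2018) found for this queue is exact. The workload of the same queue behaves differently. Its attainable rates form exactly the set $[0,\as]\cup[\mu-\lambda,\infty]$, and it can pass from the equilibrium of a nearby M/G/1 queue to its own equilibrium in finite time. The queue length result extends to batch service. For every M/G/1 workload with a service density satisfying Cram\'er's condition, we show that an interval of rates is forbidden and that all large rates occur. We find the set of rates exactly when the density is completely monotone or the load is close enough to one.
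\end{abstract}

\section{Introduction}
This paper studies how the convergence rate of a queue depends on its initial distribution. Take an M/M/1 queue with arrival rate $\lambda$ and service rate $\mu>\lambda$. From a fixed state, its queue length and its workload both converge at rate $\as=(\sqrt\mu-\sqrt\lambda)^2$. Gaudio, Amin, and Jaillet \cite{GAJ} obtained rates for a queue that starts in the equilibrium of other parameters. These rates are the same for the two processes, and never exceed $\as$. We ask whether they can be improved, and whether any random initial condition at all does better than $\as$.

\begin{definition}
Let $\{X_t\}$ be a Markov process with stationary distribution $\pi$. If $X_0$ has distribution $\nu$, put $d_\nu(t)=\sup_A|\PP(X_t\in A)-\pi(A)|$. The \emph{convergence rate} of $\nu$ and the set of \emph{attainable rates} are
$$\alpha(\nu)=\sup\Big\{\alpha\ge0:\ \sup_{t\ge 0}e^{\alpha t}d_\nu(t)<\infty\Big\},\qquad \cR=\{\alpha(\nu):\nu\ne\pi\}\subset[0,\infty].$$
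\end{definition}

An upper bound on $\alpha(\nu)$ is thus a lower bound on the distance, in the sense used in \cite{GAJ,LMT}: we have $\limsup_t e^{\alpha t}d_\nu(t)=\infty$ for all $\alpha>\alpha(\nu)$. For the M/M/1 queue we prove that
$$\cR_{\text{queue length}}=[0,\as],\qquad\qquad \cR_{\text{workload}}=[0,\as]\cup[\mu-\lambda,\infty].$$
The first formula is a speed limit: the only way to converge faster than $\as$ is to start in equilibrium. The second says that the workload has no speed limit, but that any initial distribution which beats $\as$ must converge at rate at least $\mu-\lambda$. In heavy traffic the forbidden interval is wide, since $\as$ is of order $(1-\lambda/\mu)^2$ for fixed $\mu$.

After reviewing earlier work, we show that the tail of $\nu$ determines the rate unless it has the same exponent as the tail of $\pi$ (Theorem \ref{tail}). The rest of the paper concerns that remaining case. Theorem \ref{limit} proves the speed limit for queues with single arrivals and batch service. Theorem \ref{work} treats the M/G/1 workload with a service density, under Cram\'er's condition. Theorem \ref{finite} gives an arbitrarily small change of service distribution from which the M/M/1 workload recovers exactly in finite time.

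\section{Related work}
Lund, Meyn, and Tweedie \cite{LMT} bounded the distance to equilibrium of a stochastically ordered process by exponential moments of the hitting time of zero. Gaudio, Amin, and Jaillet carried this method over to a process that starts in another equilibrium. In our notation, their conclusion for the M/M/1 queue is as follows.

\begin{theorem}[\cite{GAJ}]\label{old}
Let $\pi(\lambda_0)$ be the stationary distribution of the M/M/1 queue length, or workload, for arrival rate $\lambda_0\in(0,\mu)$. If the queue runs with arrival rate $\lambda$, then
\begin{equation}\label{gaj}
\alpha(\pi(\lambda_0))\ \ge\ \begin{cases}(\sqrt\mu-\sqrt\lambda)^2&\text{if }\lambda_0\le\sqrt{\lambda\mu},\\ \lambda+\mu-\lambda_0-\lambda\mu/\lambda_0&\text{if }\lambda_0>\sqrt{\lambda\mu}.\end{cases}
\end{equation}
\end{theorem}

They also argue that the first value is optimal for the workload, and they leave the best rate in the second case open. For a fixed initial state the rate $\as$ is classical; see van Doorn \cite{vD} and the survey of Blanc and van Doorn \cite{BvD}. These results concern particular initial conditions. They do not exclude cancellation between the contributions of different initial states, which is the main issue here.

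Such cancellation has been studied in other settings. Random initial states are used in simulation to shorten the transient period \cite{Kelton}. In a finite chain one can increase the rate by removing the component of $\nu-\pi$ along the slowest eigenvectors. When an equilibrium for another parameter has this property, physicists speak of a strong Mpemba effect \cite{Klich}. Glynn and Iglehart \cite{GI} studied when a Markov chain can become stationary in finite time. Kolb, Stadje, and W\"ubker \cite{KSW} observed this in an M/G/1 model with admission control. To our knowledge, the set $\cR$ has not been determined before for either M/M/1 process.

Our tools are classical. The transform equation, and the idea of evaluating it at a root of its kernel, go back to Bailey \cite{Bailey} and Tak\'acs \cite{Takacs}. Reading off spectral information from the curve traced by a symbol is standard for Wiener--Hopf operators. Positivity of $\nu$ enters through the Pringsheim--Landau theorem: the Laplace transform of a nonnegative measure is singular at its abscissa of convergence \cite[Ch.~II]{Widder}.

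\section{Main results}
For a signed measure or density $m$ on $[0,\infty)$, write $\hat m(\theta)=\int e^{\theta x}m(dx)$. The letters $c$ and $C$ denote positive constants that may change from line to line. We consider two models.

\begin{definition}[Queue length model]
Customers arrive one at a time at rate $\lambda>0$. For each $j\ge1$, the server removes $\min\{j,X_t\}$ customers at rate $\mu_j$. We assume $\sum_j\mu_j<\infty$ and $\lambda<\sum_jj\mu_j\le\infty$. Put
$$\psi(\theta)=\lambda(e^\theta-1)+\sum_j\mu_j(e^{-j\theta}-1),\qquad \re\theta\ge0,$$
and let $\gamma$ be the positive zero of $\psi$.
\end{definition}

\begin{definition}[Workload model]
The process $\{X_t\}$ is the workload of an M/G/1 queue with arrival rate $\lambda$. The service time $S$ has a density $b$, and $\rho=\lambda\E S<1$. Put
$$\psi(\theta)=\lambda(\hat b(\theta)-1)-\theta.$$
We assume \emph{Cram\'er's condition}: $\psi(\gamma)=0$ for some $\gamma>0$, and $\hat b$ is finite in a neighborhood of $\gamma$.
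\end{definition}

In both models $X_t=\max\{X_0+Y_t,\ Y_t-\inf_{r\le t}Y_r\}$, where the net input $Y$ is a L\'evy process with $\E e^{\theta Y_t}=e^{t\psi(\theta)}$. In the first model $\pi$ is geometric with ratio $e^{-\gamma}$. In the second, $\hat\pi(\theta)=-(1-\rho)\theta/\psi(\theta)$ by the Pollaczek--Khinchine formula. In either case $\hat\pi$ is analytic for $\re\theta<\gamma$ and tends to infinity as $\theta\uparrow\gamma$.

\begin{definition}
Let $\ts\in(0,\gamma)$ minimize the strictly convex function $\psi$. Put
$$\as=-\psi(\ts),\qquad f(\theta)=-\psi(\min\{\theta,\ts\}),\qquad \theta(\nu)=\sup\{\theta\ge0:\hat\nu(\theta)<\infty\}.$$
\end{definition}

Let $g_t$ be the law of $X_t$ minus $\pi$. The generator sends $e^{\theta x}$ to $\psi(\theta)e^{\theta x}+k(x,\theta)$, where
$$k(x,\theta)=\sum_{j>x}\mu_j\big(1-e^{\theta(x-j)}\big)\quad\text{(queue length)},\qquad k(x,\theta)=\theta\mathbf 1_{\{x=0\}}\quad\text{(workload)}.$$
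Put $k_t(\theta)=\int k(x,\theta)g_t(dx)$, so that $|k_t(\theta)|\le C(1+|\theta|)d_\nu(t)$ for $\re\theta\ge0$. For imaginary $\theta$, Dynkin's formula gives $\partial_t\hat g_t=\psi\hat g_t+k_t$ in integrated form, and hence
\begin{equation}\label{forward}
e^{-t\psi(\theta)}\hat g_t(\theta)=\hat g_0(\theta)+\int_0^te^{-r\psi(\theta)}k_r(\theta)\,dr.
\end{equation}
Since $X_t$ is at most $X_0$ plus the input that arrives by time $t$, both sides are analytic for $0<\re\theta<\min\{\theta(\nu),\gamma\}$ and continuous up to the imaginary axis. So \eqref{forward} holds in this strip. In the workload model it also holds for $\re\theta<0$.

\begin{theorem}\label{tail}
In both models, $\alpha(\nu)=f(\theta(\nu))$ unless $\theta(\nu)=\gamma$ and $\alpha(\nu)>\as$. In that exceptional case,
\begin{equation}\label{identity}
\hat g_0(\theta)=-\int_0^\infty e^{-r\psi(\theta)}k_r(\theta)\,dr
\end{equation}
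on the component $U$ of $\{0<\re\theta<\gamma,\ \re\psi(\theta)>-\alpha(\nu)\}$ that contains the segment $(0,\gamma)$.
\end{theorem}

\begin{proof}
We first use the coupling of \cite{GAJ,LMT}. Drive two copies, with $X_0\sim\nu$ and $X_0'\sim\pi$, by the same $Y$. They agree at time $t$ if $\max\{X_0,X_0'\}+Y_t\le0$. Markov's inequality gives $d_\nu(t)\le(\hat\nu(\theta)+\hat\pi(\theta))e^{t\psi(\theta)}$ for $0\le\theta\le\ts$. Hence $\alpha(\nu)\ge f(\theta(\nu))$.

Suppose that this inequality is strict. For a small $\delta>0$, let
$$V=\{0\le\re\theta<\gamma+\delta,\ \re\psi(\theta)>-\alpha(\nu)\}.$$
The right side $K(\theta)$ of \eqref{identity} is continuous on $V$ and analytic in its interior. The set $V$ contains a segment of the imaginary axis around $0$. On that segment $|\hat g_t|\le2d_\nu(t)$, so letting $t\to\infty$ in \eqref{forward} gives $\hat\nu=\hat\pi+K$. By Morera's theorem, $\hat\pi+K$ continues $\hat\nu$ analytically from the left half-plane across this segment.

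If $\theta(\nu)<\gamma$, then $\psi\ge-f(\theta(\nu))>-\alpha(\nu)$ on $[0,\theta(\nu)]$. Thus $\hat\nu$ continues along the real axis past $\theta(\nu)$, contrary to the Pringsheim--Landau theorem. Therefore $\theta(\nu)\ge\gamma$ and $\alpha(\nu)>\as$. It follows that $[0,\gamma]\subset V$ and that \eqref{identity} holds on $U$. As $\theta\uparrow\gamma$, the function $K$ stays bounded and $\hat\pi$ does not, so $\theta(\nu)=\gamma$.
\end{proof}

Letting $\theta(\nu)$ range over $[0,\ts]$ shows that $[0,\as]\subset\cR$ in both models. We also obtain the best rate in Theorem \ref{old}.

\begin{corollary}
If $\lambda_0\ne\lambda$, then equality holds in \eqref{gaj} for both the queue length and the workload.
\end{corollary}

\begin{proof}
The exponent $\theta(\pi(\lambda_0))$ is $\log(\mu/\lambda_0)$ for the queue length and $\mu-\lambda_0$ for the workload. In each case it differs from $\gamma$, and substituting it into $f$ gives the right side of \eqref{gaj}.
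\end{proof}

\begin{remark}
For $\lambda_0>\sqrt{\lambda\mu}$, the appendix of \cite{GAJ} gives a second rate for the queue length, which equals $\as\theta(\pi(\lambda_0))/\ts$. By strict concavity of $-\psi$, it is always smaller than the rate in \eqref{gaj}.
\end{remark}

The exceptional case will be handled with the following estimate.

\begin{lemma}\label{decay}
Suppose that $\theta(\nu)=\gamma$ and $0<\re\theta<\gamma$. If $\re\psi(\theta)\le-\kappa$, or if \eqref{identity} holds at $\theta$, then
$$e^{\kappa t}|\hat g_t(\theta)|\le|\hat g_0(\theta)|+\int_0^\infty e^{\kappa r}|k_r(\theta)|\,dr\qquad\text{for all }t\ge0.$$
\end{lemma}

\begin{proof}
If $\re\psi(\theta)\le-\kappa$, multiply \eqref{forward} by $e^{t\psi(\theta)}$ and take absolute values. Otherwise \eqref{forward} and \eqref{identity} give $\hat g_t=-\int_t^\infty e^{-(r-t)\psi}k_r\,dr$, and $|e^{-(r-t)\psi}|\le e^{\kappa(r-t)}$.
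\end{proof}

\subsection{Queue length process}

\begin{theorem}\label{limit}
In the queue length model, $\alpha(\nu)=f(\theta(\nu))$ for every $\nu\ne\pi$. In particular, $\cR=[0,\as]$.
\end{theorem}

\begin{proof}
We assume the exceptional case of Theorem \ref{tail} and show that $\nu=\pi$. Let $a=\ts+\epsilon$ and $\kappa=\as+\epsilon^2$. Since
$$\re\psi(a+iy)\le\psi(a)-\lambda(1-\cos y),\qquad\psi(a)=-\as+O(\epsilon^2),$$
the inequality $\re\psi(a+iy)>-\kappa$ forces $e^{iy}=1+O(\epsilon)$. Fix $\epsilon>0$ so small that $a<\gamma$, that $\kappa<\alpha(\nu)$, and that all such points $a+iy$ lie in $U$ up to a period of $e^\theta$. Lemma \ref{decay} then gives $|\hat g_t|\le Ce^{-\kappa t}$ on the whole line $\re\theta=a$.

From now on, regard $\hat g_t$, $k_t$ and $\psi$ as functions of $z=e^\theta$. Put $R=e^a$ and $z_\star=e^{\ts}$. Because $g_t$ has total mass zero, $h_t(z)=\hat g_t(z)/(z-1)$ is analytic for $|z|<e^\gamma$. By the maximum principle, for real $s>-\kappa$ the function $H_s(z)=\int_0^\infty e^{-st}h_t(z)\,dt$ is analytic for $|z|<R$ and continuous for $|z|\le R$. Taking Laplace transforms in $\partial_t\hat g_t=\psi\hat g_t+k_t$, we get
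\begin{equation}\label{resolvent}
(s-\psi(z))H_s(z)=h_0(z)+\frac1{z-1}\int_0^\infty e^{-st}k_t(z)\,dt,\qquad|z|=R.
\end{equation}
The integral on the right is bounded and analytic for $|z|>1$, since $|k_t(z)|\le Cd_\nu(t)$ there.

Now we use the fact that customers arrive singly. For distinct $z,z'$ with $|z|>z_\star$ and $|z'|\ge z_\star$,
$$\left|\frac{\psi(z)-\psi(z')}{z-z'}-\lambda\right|=\Big|\sum_j\mu_j\sum_{l=1}^jz^{-l}(z')^{-(j+1-l)}\Big|<\sum_jj\mu_jz_\star^{-j-1}=\lambda,$$
where the last equality holds because $z_\star$ minimizes $\psi$. So $\psi$ is injective on $\{|z|>z_\star\}$ and omits the value $-\as$ there. Also $\psi(z)\sim\lambda z$ at infinity. For $s$ near $-\as$, the function $s-\psi$ therefore has no zero in $|z|\ge R$.

Divide \eqref{resolvent} by $s-\psi(z)$ and integrate over $|z|=R$. The left side gives zero by Cauchy's theorem. The last term also gives zero, because it is analytic for $|z|\ge R$ and is $O(|z|^{-2})$. Hence $\oint h_0(z)(s-\psi(z))^{-1}dz=0$ for all $s$ near $-\as$. Differentiating in $s$, we find
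$$\oint h_0(z)\,w(z)^n\,dz=0\quad(n\ge1),\qquad\text{where }w(z)=\frac1{\psi(z)+\as}.$$
This also holds for $n=0$. The map $w$ is conformal on $\{|z|>z_\star\}\cup\{\infty\}$, so it takes $\{|z|\ge R\}\cup\{\infty\}$ onto a closed Jordan domain in $\mathbb C$. By Runge's theorem, each $z^{-n}$ with $n\ge1$ is a uniform limit on the circle of polynomials in $w$. Thus every Taylor coefficient of $h_0$ vanishes, and $\nu=\pi$.
\end{proof}

\subsection{Workload process}
In the workload model, the rates above $\as$ are governed by the curve $y\mapsto\psi(\gamma+iy)$. Let
$$\beta=\max\{-\psi(\gamma+iy):\ y\ge0,\ \psi(\gamma+iy)\text{ is real}\}.$$
The maximum exists because $\psi(\gamma)=0$ and $\im\psi(\gamma+iy)\to-\infty$ as $y\to\infty$.

\begin{definition}
The workload model has a \emph{single loop} if there is $y_0>0$ such that
\begin{enumerate}
\item $\im\psi(\gamma+iy)$ is positive for $0<y<y_0$ and negative for $y>y_0$;
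\item $\partial_y\re\psi(\gamma+iy)<0$ for $0<y\le y_0$, and $\re\psi(\gamma+iy)\le\re\psi(\gamma+iy_0)$ for $y\ge y_0$.
\end{enumerate}
In this case $\beta=-\psi(\gamma+iy_0)$.
\end{definition}

\begin{theorem}\label{work}
Consider the workload model.
\begin{enumerate}
\item[(a)] There is $\beta_0\in(\as,\beta]$ such that no initial distribution has a rate in $(\as,\beta_0)$.
\item[(b)] For every $\kappa\in(\beta,\infty)$ there is $\nu\ne\pi$ with $d_\nu(t)=d_\nu(0)e^{-\kappa t}$. For every $T>0$ there is $\nu\ne\pi$ with $d_\nu(T)=0$.
\item[(c)] If the model has a single loop, then $\cR=[0,\as]\cup[\beta,\infty]$.
\end{enumerate}
\end{theorem}

In the Appendix we check that there is a single loop whenever $b$ is completely monotone. We also check it for any fixed $b$ with an exponential moment, once $\rho$ is close enough to one. For the M/M/1 queue we find $\beta=\mu-\lambda$.

\begin{remark}
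The following picture is not needed in the proof. Away from the origin, a ripple $e^{-\gamma x}\cos yx$ on the tail of $\pi$ is damped at rate $-\re\psi(\gamma+iy)$ and moves with velocity $\im\psi(\gamma+iy)/y$. With a single loop, $\beta$ is the smallest damping rate of a ripple that does not move outward.
\end{remark}

We will use two facts repeatedly. First, $\psi(\theta)=-\theta-\lambda+\lambda\hat b(\theta)$. On $\re\theta\le\gamma$ the function $\hat b$ is bounded, and it tends to zero uniformly as $|\im\theta|\to\infty$ by the Riemann--Lebesgue lemma. Second, for $a\le\gamma$ put
$$\Omega_a=\psi(\{\re\theta\le a\}),\qquad\Gamma_a=\psi(\{\re\theta=a\}).$$
The set $\Omega_a$ is closed because $\psi(\theta)=-\theta+O(1)$. Its boundary lies in $\Gamma_a$ by the open mapping theorem. Hence a connected set that misses $\Gamma_a$ is either contained in $\Omega_a$ or disjoint from it.

We write $D(t)=\PP(X_t=0)-(1-\rho)$, so that $k_t(\theta)=\theta D(t)$, and we put $L(s)=\int_0^\infty e^{-st}D(t)\,dt$.

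\subsubsection{Forbidden rates.}

\begin{definition}
A pair $(a,\kappa)$ with $\ts<a\le\gamma$ and $\kappa>\as$ is \emph{admissible} if
$$\partial_y\re\psi(a+iy)<0\quad\text{and}\quad\im\psi(a+iy)>0$$
for every $y>0$ such that $\re\psi(a+iy)>-\kappa$.
\end{definition}

\begin{lemma}\label{geometry}
Let $(a,\kappa)$ be admissible.
\begin{enumerate}
\item[(i)] For $\as<\kappa'\le\kappa$, the set $\{y\in\mathbb R:\re\psi(a+iy)>-\kappa'\}$ is a bounded interval containing $0$. Moreover $\kappa\le\lambda+a$.
\item[(ii)] The set $\Omega_a$ contains the half-plane $\re s>-\kappa$.
\item[(iii)] If $\as<\kappa'<\kappa$, then $(a',\kappa')$ is admissible for all $a'<a$ close enough to $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set is open and symmetric, and contains $0$. On its positive part $\re\psi(a+iy)$ is decreasing, so no component has a positive left endpoint. It is bounded because $\im\psi(a+iy)\to-\infty$. Since $\re\psi(a+iy)\to-\lambda-a$, we get $\kappa\le\lambda+a$.

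(ii) The half-plane $\re s>\psi(a)$ misses $\Gamma_a$ and contains $\psi(-1)$, so it lies in $\Omega_a$. In the strip $-\kappa<\re s<\psi(a)$, the curve $\Gamma_a$ is bounded and meets each vertical line in exactly two conjugate nonreal points. A point above or below both of them can be joined to that half-plane without meeting $\Gamma_a$. A point between them can be joined, first vertically and then along the real axis, to $-\as=\psi(\ts)\in\Omega_a$. All these points lie in $\Omega_a$, and the claim follows by taking closures.

(iii) As $a'\uparrow a$, we have $\re\psi(a'+iy)\to\re\psi(a+iy)$ uniformly in $y$. So we only need to check the compact set of $y\ge0$ where $\re\psi(a+iy)\ge-(\kappa+\kappa')/2$. Extend $-y^{-1}\partial_y\re\psi(a+iy)$ and $y^{-1}\im\psi(a+iy)$ to $y=0$ by $\psi''(a)$ and $\psi'(a)$. They are positive on this set and jointly continuous in $(a,y)$, so they remain positive when $a$ is replaced by a nearby $a'$.
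\end{proof}

\begin{lemma}\label{gap}
If $(a,\kappa)$ is admissible, then $\cR\cap(\as,\kappa)=\emptyset$.
\end{lemma}

\begin{proof}
Suppose that $\alpha=\alpha(\nu)\in(\as,\kappa)$. We will show that $\nu$ converges at a rate larger than $\alpha$. We are in the exceptional case of Theorem \ref{tail}. By Lemma \ref{geometry}(iii), after lowering $a$ and $\kappa$ slightly we may assume that $a<\gamma$ and that $(a',\kappa)$ is also admissible for some $a'<a$. The function $h(\theta)=\hat g_0(\theta)/\theta$ is analytic for $\re\theta<\gamma$, and $|h(\theta)|\le C/(1+|\theta|)$ for $\re\theta\le a$. Equation \eqref{identity} reads
\begin{equation}\label{hL}
h(\theta)=-L(\psi(\theta)).
\end{equation}

\noindent\textbf{Step 1: extending the identity.} Let $\as<\kappa'<\alpha$. By Lemma \ref{geometry}(i), the points of the line $\re\theta=a$ with $\re\psi>-\kappa'$ lie in $U$. So Lemma \ref{decay} gives $|\hat g_t(\theta)/\theta|\le Ce^{-\kappa't}$ on this line. For each $t$, the function $\hat g_t(\theta)/\theta$ is bounded and analytic on $\re\theta\le a$. By the Phragm\'en--Lindel\"of principle, the estimate holds throughout that half-plane. Let $t\to\infty$ in \eqref{forward}, and then let $\kappa'\uparrow\alpha$. This proves \eqref{hL} at \emph{every} $\theta$ with $\re\theta\le a$ and $\re\psi(\theta)>-\alpha$.

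\medskip\noindent\textbf{Step 2: continuing $L$.} Let $\re s_0=-\alpha$. By Lemma \ref{geometry}(ii), the equation $\psi(\theta)=s_0$ has a root $\theta_0$ with $\re\theta_0\le a'<a$. Let $n$ be its multiplicity. For $s$ near $s_0$, the equation $\psi(\theta)=s$ has $n$ roots near $\theta_0$, counted with multiplicity. The average of $-h$ over these roots is analytic in $s$, by the residue theorem. By Step 1 it equals $L(s)$ when $\re s>-\alpha$. Thus $L$ continues analytically across $s_0$.

We also need uniformity at infinity. Fix $0<\delta<(\kappa-\alpha)/3$ and suppose that $|\re s+\alpha|<\delta$. Since $\kappa\le\lambda+a$, the disk $|\theta+s+\lambda|\le\delta$ lies in $\re\theta<a$. If $|\im s|$ is large, then $|\lambda\hat b|<\delta$ on this disk. By Rouch\'e's theorem, $\psi(\theta)=s$ has exactly one root $\theta(s)$ in it, and $-h(\theta(s))$ continues $L$ analytically.

By compactness, $L$ therefore extends to a half-plane $\re s>-\alpha-2\eta$ with $0<2\eta<\delta$. After decreasing $\eta$, we have $|L(s)|\le C/(1+|s|)$ on this half-plane. For $\re s>-\alpha$ this follows from \eqref{hL} and Lemma \ref{geometry}(ii), and in the added strip it follows from the formula $-h(\theta(s))$. The Paley--Wiener theorem now shows that $e^{(\alpha+2\eta)t}D(t)$ is square integrable. Put $\alpha_1=\alpha+\eta<\kappa$. By the Cauchy--Schwarz inequality,
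$$\int_0^\infty e^{\alpha_1t}|D(t)|\,dt<\infty.$$
The part of the line $\re\theta=a$ where $\re\psi>-\alpha_1$ is a segment through $a$, so \eqref{hL} extends along it by analyticity. A second use of Lemma \ref{decay} gives
\begin{equation}\label{better}
|\hat g_t(a+iy)|\le C(1+|y|)e^{-\alpha_1t},\qquad y\in\mathbb R,\ t\ge0.
\end{equation}

\noindent\textbf{Step 3: returning to total variation.} Choose $\sigma\in(0,a)$ with $\lambda+\sigma>\alpha_1$, and put $\|m\|=\int e^{\sigma x}|m|(dx)$. Let $\Delta_tm$ be the image of $m$ under $x\mapsto\max\{x-t,0\}$. If $m$ has total mass zero, then $\Delta_tm$ has mass $-m((t,\infty))$ at the origin, and so $\|\Delta_tm\|\le2e^{-\sigma t}\|m\|$. Conditioning on the last arrival before time $t$ gives
$$g_t=e^{-\lambda t}\Delta_tg_0+\int_0^t\lambda e^{-\lambda(t-r)}\Delta_{t-r}(g_r*b)\,dr.$$
Let $b_1\in C_c^\infty(0,\infty)$. Since $\hat b_1(a+iy)$ decays faster than any power of $y$, Fourier inversion and \eqref{better} give $|(g_r*b_1)(x)|\le Ce^{-ax-\alpha_1r}$. Hence
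$$\|g_r*b\|\le C_1e^{-\alpha_1r}+\|b-b_1\|\,\|g_r\|,$$
where $C_1$ depends on $b_1$. The function $N(t)=\sup_{r\le t}e^{\alpha_1r}\|g_r\|$ is finite, and it satisfies
$$N(t)\le2\|g_0\|+\frac{2\lambda}{\lambda+\sigma-\alpha_1}\big(C_1+\|b-b_1\|\,N(t)\big).$$
Choose $b_1$ so close to $b$ that the coefficient of $N(t)$ on the right is at most $1/2$. Then $N$ is bounded, so $\alpha(\nu)\ge\alpha_1>\alpha$. This is a contradiction.
\end{proof}

\subsubsection{Fast initial distributions.}
We construct fast initial distributions by prescribing the function $D$.

\begin{lemma}\label{shift}
Let $\varphi$ be bounded and measurable. If $\hat g_0(\theta)=-\theta\int_0^\infty e^{-r\psi(\theta)}\varphi(r)\,dr$ for all $\theta<0$, then
$$\hat g_t(\theta)=-\theta\int_0^\infty e^{-r\psi(\theta)}\varphi(t+r)\,dr\qquad\text{for all }\theta<0,\ t\ge0.$$
\end{lemma}

\begin{proof}
The function $\psi$ maps $(-\infty,0)$ onto $(0,\infty)$. Letting $t\to\infty$ in \eqref{forward} gives $\hat g_0(\theta)=-\theta L(\psi(\theta))$ for $\theta<0$. So $D$ and $\varphi$ have the same Laplace transform, and they agree almost everywhere. Substitute this into \eqref{forward}.
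\end{proof}

\begin{lemma}\label{positive}
Let $m$ be a real signed measure of total mass zero, consisting of a multiple of $\delta_0$ and a density bounded in modulus by $Ce^{-\gamma x}$. Then $\pi+\epsilon m$ is a probability distribution for all small $\epsilon>0$.
\end{lemma}

\begin{proof}
Since $\psi(\gamma)=0$, the function $p(x)=\lambda e^{\gamma x}\PP(S>x)$ is a probability density. It is continuous on $[0,\infty)$, positive near $0$, and decays exponentially. By the Pollaczek--Khinchine formula, $\pi$ consists of $(1-\rho)\delta_0$ and the density $(1-\rho)e^{-\gamma x}\sum_{n\ge1}p^{*n}(x)$. The sum is positive and lower semicontinuous on $[0,\infty)$, and it has a positive limit by the key renewal theorem \cite[Ch.~XI]{Feller}. It is therefore bounded below by a positive constant, which gives $|m|\le C\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{work}]
We use the following form of Laplace inversion. Suppose that $F$ is analytic near the half-plane $\re\theta\le\gamma$, is $O(|\theta|^{-2})$ at infinity in it, and is real on the real axis. Then $F$ is the transform of a real function on $[0,\infty)$ bounded in modulus by $Ce^{-\gamma x}$. Indeed, inversion along $\re\theta=\gamma$ gives the bound, and moving the line to the left shows that the inverse vanishes for $x<0$.

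\medskip\noindent\textbf{Part (b).} Let $\varphi\in C_c^\infty(0,T)$ be real and nonzero, with Laplace transform $\Phi$. On every right half-plane, $\Phi$ decays faster than any power. Since $\psi(\theta)=-\theta+O(1)$, inversion applies to $-\theta\Phi(\psi(\theta))$. It produces a nonzero measure $m$ as in Lemma \ref{positive}. For $\nu=\pi+\epsilon m$, Lemma \ref{shift} gives $g_T=0$.

Now let $\kappa>\beta$. The ray $(-\infty,-\beta)$ misses $\Gamma_\gamma$. It is not contained in $\Omega_\gamma$, since real parts are bounded below on $\Omega_\gamma$. So it misses $\Omega_\gamma$, and $\psi+\kappa$ has no zero in $\re\theta\le\gamma$. Apply inversion to
$$\frac1{\psi(\theta)+\kappa}-\frac1{\gamma+1-\theta}.$$
This gives $1/(\psi+\kappa)=\hat w$ for a function with $|w(x)|\le Ce^{-\gamma x}$. Put
$$m=-\delta_0+\big((\kappa-\lambda)w+\lambda\,b*w\big)(x)\,dx,\qquad\text{so that}\qquad\hat m(\theta)=\frac{\theta}{\psi(\theta)+\kappa}.$$
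As $\kappa>0$ and $\hat b(\gamma)<\infty$, Lemma \ref{positive} applies. For $\nu=\pi+\epsilon m$, Lemma \ref{shift} with $\varphi(r)=-\epsilon e^{-\kappa r}$ gives $g_t=e^{-\kappa t}g_0$.

\medskip\noindent\textbf{Part (a).} Let $a=\ts+\epsilon$ and $\beta_0=\as+\epsilon^2$. Since $S$ has a density,
$$\psi(a)-\re\psi(a+iy)\ge\lambda\,\E[1-\cos yS]\ge c\min\{y^2,1\}.$$
As $\psi(a)=-\as+O(\epsilon^2)$, the inequality $\re\psi(a+iy)>-\beta_0$ forces $y=O(\epsilon)$. For such $y>0$,
$$y^{-1}\partial_y\re\psi(a+iy)=-\psi''(\ts)+O(\epsilon),\qquad y^{-1}\im\psi(a+iy)=\epsilon\psi''(\ts)+O(\epsilon^2).$$
So $(a,\beta_0)$ is admissible for small $\epsilon>0$, and Lemma \ref{gap} applies. Part (b) then forces $\beta_0\le\beta$.

\medskip\noindent\textbf{Part (c).} With a single loop, $(\gamma,\beta)$ is admissible, so Lemma \ref{gap} excludes $(\as,\beta)$. By Theorem \ref{tail} and part (b), it remains to attain $\beta$ itself. The function $\psi+\beta$ has no zero in $\re\theta<\gamma$, since otherwise $\Omega_\gamma$ would contain a neighborhood of $-\beta$. Its zeros on the boundary are $\theta_\pm=\gamma\pm iy_0$, and they are simple because $\partial_y\re\psi\ne0$ there. Subtract from $1/(\psi+\beta)$ the linear combination of $1/(\theta_+-\theta)$, $1/(\theta_--\theta)$ and $1/(\gamma+1-\theta)$ that removes both poles and the leading term at infinity. These three functions are transforms of exponentials of modulus at most $e^{-\gamma x}$. Inversion again gives $|w(x)|\le Ce^{-\gamma x}$, and the construction in part (b) works with $\kappa=\beta$.
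\end{proof}

\subsubsection{A perturbation that disappears in finite time.}
In \cite{GAJ}, the initial distribution is the equilibrium of a queue with other parameters. The fastest behavior in Theorem \ref{work} can occur for such an initial distribution, if the service distribution is allowed to change.

\begin{theorem}\label{finite}
Consider the M/M/1 workload, with $b(x)=\mu e^{-\mu x}$ and $\lambda<\mu$. For all $T,\epsilon>0$ there is a probability density $b_0$ with mean $1/\mu$ and $|b_0/b-1|\le\epsilon$ that has the following property. The stationary workload distribution $\pi_0$ of the M/G/1 queue with arrival rate $\lambda$ and service density $b_0$ satisfies $\pi_0\ne\pi$ and $d_{\pi_0}(T)=0$.
\end{theorem}

\begin{proof}
Let $M=\lambda+\mu+1$ and $\eta>0$. Choose a real nonzero $\varphi\in C_c^\infty(0,T)$, with Laplace transform $\Phi$, so small that $\int e^{Mt}|\varphi'(t)|\,dt\le1/2$ and $\sup_te^{Mt}|\varphi''(t)|\le\eta/2$. The function
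$$q=-\varphi''*\sum_{n\ge0}(-\varphi')^{*n}$$
satisfies $|q(t)|\le\eta e^{-Mt}$. Its Laplace transform is $Q(s)=-s^2\Phi(s)/(1+s\Phi(s))$.

For $\tau,u>0$ we have $e^{-\tau/u}=1-\int_0^\infty e^{-ux}j_\tau(x)\,dx$, where $j_\tau(x)=\sqrt{\tau/x}\,J_1(2\sqrt{\tau x})$ and $J_1$ is the Bessel function. This follows by integrating the power series. Also $|j_\tau|\le\tau$, because $|J_1(z)|\le z/2$ for $z\ge0$. Since $e^{-t\psi(\theta)}=e^{(\lambda+\theta)t}e^{-\lambda\mu t/(\mu-\theta)}$, Fubini's theorem gives $Q(\psi(\theta))=\hat v(\theta)$ for $\theta\le0$, where
$$v(x)=e^{\lambda x}q(x)-e^{-\mu x}\int_0^xe^{(\lambda+\mu)t}q(t)\,j_{\lambda\mu t}(x-t)\,dt.$$
Thus $|v(x)|\le\eta(1+\lambda\mu)e^{-\mu x}$. Since $Q(s)=O(s^2)$ at zero, $\int v(x)\,dx=\int xv(x)\,dx=0$. For small $\eta$, it follows that $b_0=b+v/\lambda$ is a probability density with mean $1/\mu$ and $|b_0/b-1|\le\epsilon$.

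The queue with service density $b_0$ has load $\rho$ and exponent $\psi_0=\psi+Q(\psi)=\psi/(1+\psi\Phi(\psi))$. By the Pollaczek--Khinchine formula,
$$\hat\pi_0(\theta)-\hat\pi(\theta)=-(1-\rho)\,\theta\,\Phi(\psi(\theta)),\qquad\theta<0.$$
This is not identically zero, and Lemma \ref{shift} applied to $(1-\rho)\varphi$ gives $g_T=0$.
\end{proof}

\section{Conclusion}
We have determined all the exponential rates at which an M/M/1 queue can converge. The rates in \eqref{gaj} are exact for $\lambda_0\neq\lambda$, and for the queue length no nonstationary initial distribution improves on $\as$. For the workload an improvement requires the same tail exponent as $\pi$, and any improvement raises the rate to at least $\mu-\lambda$. For M/G/1 workloads without a single loop, we have not determined which rates in $[\beta_0,\beta]$ occur. It would also be interesting to find $\cR$ when the net input has arbitrary jumps in both directions.

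\appendix
\section*{Appendix}
We verify the hypothesis of Theorem \ref{work}(c) for two classes of queues.

\begin{theorem}
The workload model has a single loop in each of the following cases.
\begin{enumerate}
\item The density $b$ is completely monotone, that is, a mixture of exponential densities. If $b(x)=\mu e^{-\mu x}$, then $\beta=\mu-\lambda$.
\item The density $b$ is fixed and has a finite exponential moment, and $\rho$ is close enough to one. Cram\'er's condition then holds automatically, and as $\rho\uparrow1$,
$$\as\sim\frac{\E S}{2\,\E S^2}(1-\rho)^2,\qquad\beta\sim\frac{3\,\E S^2}{\E S^3}(1-\rho).$$
\end{enumerate}
\end{theorem}

\begin{proof}
Put $A(y)=-\re\psi(\gamma+iy)$ and $I(y)=y^{-1}\im\psi(\gamma+iy)$. Both are smooth and even, with $A(0)=0$ and $I(0)=\psi'(\gamma)>0$.

\medskip\noindent\textbf{Case 1.} Write $b(x)=\int ue^{-ux}G(du)$. By Cram\'er's condition, the support of $G$ lies strictly to the right of $\gamma$. We have
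$$A(y)=\lambda+\gamma-\lambda\int\frac{u(u-\gamma)}{(u-\gamma)^2+y^2}\,G(du),\qquad I(y)=\lambda\int\frac{u}{(u-\gamma)^2+y^2}\,G(du)-1.$$
So $A'>0$ and $I'<0$ on $(0,\infty)$, and $I(y)\to-1$. This gives a single loop. In the exponential case $\gamma=\mu-\lambda$, and $I(y_0)=0$ means $\lambda^2+y_0^2=\lambda\mu$. Hence $\beta=A(y_0)=\mu-\lambda$.

\medskip\noindent\textbf{Case 2.} When $\lambda=1/\E S$, the function $\psi$ is finite and positive for small $\theta>0$. So $\gamma$ exists for $\rho$ close to one, Cram\'er's condition holds, and $\gamma\to0$ as $\rho\uparrow1$. The functions
$$A(y)=\lambda\,\E\big[e^{\gamma S}(1-\cos yS)\big],\qquad I(y)=\lambda\,\E\Big[e^{\gamma S}\,\frac{\sin yS}{y}\Big]-1$$
converge uniformly on $\mathbb R$, together with their first two derivatives, to
$$A_1(y)=\frac{\E[1-\cos yS]}{\E S},\qquad I_1(y)=\frac{\E[\sin yS]}{y\,\E S}-1.$$
Here $A_1''(0)=\E S^2/\E S>0$ and $I_1''(0)=-\E S^3/(3\,\E S)<0$. So there is $\delta>0$ such that $A'>0$ and $I'<0$ on $(0,\delta]$ for all $\rho$ close to one. On $[\delta,\infty)$, the functions $A_1$ and $-I_1$ are positive and have positive limits at infinity. Hence $A$ and $-I$ are bounded below there by a positive constant that does not depend on $\rho$. Since $I(0)\to0$, the function $I$ has a unique positive zero $y_0$, and both $y_0$ and $A(y_0)$ tend to zero. This gives a single loop.

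Finally, Taylor expansion of $\psi$ at zero gives the formula for $\as$, together with $I(0)=\psi'(\gamma)\sim1-\rho$. Expanding $I$ and $A$ at zero then gives
$$y_0^2\sim\frac{6\,\E S}{\E S^3}(1-\rho),\qquad\beta=A(y_0)\sim\frac{\E S^2}{2\,\E S}\,y_0^2\sim\frac{3\,\E S^2}{\E S^3}(1-\rho).$$
\end{proof}

\end{document}
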